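# Flat secrecy functions on unimodular lattices with a large minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on any fixed interval around $y=1$, the secrecy function of any unimodular lattice is reproduced by even unimodular lattices of large dimension $n$ whose minimum grows linearly in $n$, up to a constant factor and an exponentially small error. Hence the Belfiore–Solé conjecture for even lattices with minimum at least $f(n)$ is equivalent to the full conjecture whenever $f(n)=o(n)$. We also obtain even unimodular lattices with minimum at least $n/73$ whose secrecy function is exponentially close to a constant near $y=1$. In the other direction, for sufficiently large $n$, a minimum of at least $n/15$ forces a sharp maximum at $y=1$. Lattices with so large a minimum are not known to exist in those dimensions.

## 1. Introduction

The secrecy function of a lattice $\Lambda\subset\mathbb R^n$ of determinant $1$ is
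$$
\Xi_\Lambda(y)=\frac{\theta(y)^n}{\theta_\Lambda(y)},\qquad\text{where}\quad \theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y\|x\|^2},\quad \theta=\theta_{\mathbb Z},\quad y>0 .
$$
Its supremum is the secrecy gain, which Belfiore and Oggier [1] introduced for the Gaussian wiretap channel. According to a conjecture of Belfiore and Solé [2], every unimodular lattice satisfies $\Xi_\Lambda(y)\le\Xi_\Lambda(1)$ for all $y$.

Ernvall-Hytönen [6] proved the conjecture for the known extremal even unimodular lattices. Their minimum, that is, the least value of $\|x\|^2$ on nonzero vectors, is $2\lfloor n/24\rfloor+2$. Further cases were verified by Lin and Oggier [10], by Pinchak [11], and by Bollauf, Lin and Ytrehus [3]. The related inequality $\Xi_\Lambda\ge1$ was proved by Kominers [9] for $n\le32$ and by Shi, Dai and Solé [13] for extremal lattices.

This note asks how far extremality can be weakened. The main theorem shows that a minimum of linear size still allows every shape that a unimodular secrecy function can have.

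**Theorem 1.** *Let $M$ be a unimodular lattice. Let $Y>1$ and $c>0$ satisfy*
$$
\log\theta(t)+\pi ct<\log\theta(Y)\quad\text{for some }t\ge1. \tag{1}
$$
*Then there is $\delta>0$ with the following property. For every sufficiently large $n$ divisible by $8$, there are a prime $p$ and an even unimodular lattice $\Lambda$ of dimension $n$ and minimum at least $cn$ such that*
$$
\begin{aligned}
\Xi_\Lambda(y)&\le 2p\,\Xi_M(y)&&\text{for all }y>0,\\
\Xi_\Lambda(y)&\ge(1-e^{-\delta n})\,2p\,\Xi_M(y)&&\text{for }1/Y\le y\le Y.
\end{aligned}
$$
*For each $Y$, condition (1) holds when $c$ is small enough. It also holds for $(c,Y)=(\frac1{100},1.08)$ and $(c,Y)=(\frac1{73},1.003)$.*

**Corollary 2.**

(a) *In every large dimension $n$ divisible by $8$, some even unimodular lattice with minimum at least $n/100$ has a secrecy function within a factor $1-e^{-\delta n}$ of its supremum on the whole interval $[1/1.08,\,1.08]$. Here $\delta>0$ is an absolute constant.*

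(b) *Let $f(n)=o(n)$. If the conjecture holds in all large dimensions for the even unimodular lattices with minimum at least $f(n)$, then it holds for every unimodular lattice.*

(c) *If the conjecture holds in all large dimensions for the even unimodular lattices with minimum at least $n/73$, then the secrecy function of every unimodular lattice has a local maximum at $y=1$.*

These results do not decide the conjecture. They show that a sublinear lower bound on the minimum does not make it any easier, and that at minimum $n/73$ it can hold only with an exponentially small margin.

The constant $1/73$ is within a factor of five of the best possible one. To state this, call a lattice isodual if it is isometric to its dual. All unimodular lattices are isodual.

**Theorem 3.** *If $n$ is sufficiently large, every isodual lattice $\Lambda\subset\mathbb R^n$ with minimum at least $n/15$ satisfies $\Xi_\Lambda(y)<\Xi_\Lambda(1)$ for all $y\neq1$. Along any sequence of such lattices with $n\to\infty$, and for each fixed real $w$,*
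$$
\Xi_\Lambda(1)\sim\frac{\theta(1)^n}{2},\qquad \frac{\Xi_\Lambda(1+w/n)}{\Xi_\Lambda(1)}\longrightarrow\frac1{\cosh(w/4)} .
$$

The value $n/15$ lies below the extremal value, which is about $n/12$. It lies above the Conway–Thompson existence bound, which is about $n/(2\pi e)\approx n/17.08$ [5, Ch. 7]. Theorem 3 is therefore a restriction on possible examples, and does not verify the conjecture for a known lattice. Its proof uses a different method and is given in the last section.

## 2. Preliminaries and Lemmas

General facts on lattices and theta series can be found in [5]. We write $\theta_S(y)=\sum_{x\in S}e^{-\pi y\|x\|^2}$ for any discrete set $S$. The Jacobi functions $\vartheta_2,\vartheta_3,\vartheta_4$ are evaluated at $yi$, so that $\vartheta_3=\theta(y)$. They are positive and satisfy $\vartheta_2^4+\vartheta_4^4=\vartheta_3^4$.

For an isodual lattice, Poisson summation gives
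$$
\theta_\Lambda(y)=y^{-n/2}\theta_\Lambda(1/y),\qquad\text{and hence}\qquad\Xi_\Lambda(y)=\Xi_\Lambda(1/y). \tag{2}
$$
For a unimodular lattice $K\subset\mathbb R^n$ and $u\in\mathbb R^n$, it gives
$$
\sum_{x\in K}e^{-\pi y\|x\|^2}e^{2\pi i\langle x,u\rangle}=y^{-n/2}\theta_{K+u}(1/y). \tag{3}
$$
Thus the left side of (3) is positive, and its product with $y^{n/2}$ increases with $y$. It also follows that $\theta_{K+u}\le\theta_K$.

We first pass from an arbitrary unimodular lattice to an even one.

**Lemma 4.** *Let $M$ be a unimodular lattice of dimension $m$. Let $n>m$ be divisible by $8$, and put $N=n-m$. There is an even unimodular lattice $K$ of dimension $n$ such that*
$$
\theta_K(y)=\tfrac12\,\theta_M(y)\,\theta(y)^N\bigl(1+\varepsilon(y)\bigr),\qquad 
0\le\varepsilon(y)\le\Bigl(\frac{\vartheta_4}{\vartheta_3}\Bigr)^N+2\Bigl(\frac{\vartheta_2}{\vartheta_3}\Bigr)^N .
$$

*Proof.* Let $w_M$ be a characteristic vector of $M$, so that $\langle w_M,x\rangle\equiv\|x\|^2 \pmod 2$ on $M$. Then $w=(w_M,1,\dots,1)$ is characteristic for $M\oplus\mathbb Z^N$. The norm of a characteristic vector is congruent to the dimension modulo $8$, so $8$ divides $\|w\|^2$.

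Let $M_0$ be the sublattice of vectors of even norm in $M\oplus\mathbb Z^N$. It has index $2$ and contains $w$. The vector $w/2$ has even norm and integral inner products with $M_0$. Hence $K=M_0\cup(M_0+w/2)$ is even and unimodular.

We have
$$
\theta_{M_0}(y)=\tfrac12\,\theta_M(y)\,\vartheta_3^N+\tfrac12\,\vartheta_4^N\sum_{x\in M}e^{-\pi y\|x\|^2}e^{\pi i\langle x,w_M\rangle},
$$
and by (3) the last sum lies between $0$ and $\theta_M(y)$. The coset $M_0+w/2$ is contained in $(M+w_M/2)\times(\mathbb Z+\frac12)^N$, so it contributes at most $\theta_M(y)\vartheta_2^N$. $\square$

Write $n=2k$, where $4\mid k$ and $k\ge8$. The Eisenstein series of weight $k$ is
$$
E_k(\tau)=\frac12\sum_{\gcd(a,b)=1}(a\tau+b)^{-k}=1+c_k\sum_{j\ge1}\sigma_{k-1}(j)e^{2\pi ij\tau},\qquad c_k=\frac{(2\pi)^k}{(k-1)!\,\zeta(k)}\ge n^{-n}.
$$
Taking absolute values in the first sum gives
$$
E_k(i)\le3,\qquad E_k(2i)-1=O(2^{-k}). \tag{4}
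$$
Let $r_K(l)$ denote the number of $x\in K$ with $\|x\|^2=l$.

**Lemma 5.** *Fix $C,h>0$, and let $n=2k$ be sufficiently large. If $K$ is an even unimodular lattice of dimension $n$ with $\theta_K(1)\le C^n$, then $r_K(2l)\le3c_k\,l^{k-1}$ for all integers $l\ge e^{hn}$.*

*Proof.* The function $F(\tau)=\sum_{x\in K}e^{\pi i\tau\|x\|^2}-E_k(\tau)=\sum_{l\ge1}a_le^{2\pi il\tau}$ is a cusp form of weight $k$. By (2) and (4), we have $\theta_K(\frac12)\le2^kC^n$ and $E_k(i/2)=2^kE_k(2i)\le3\cdot2^k$. Both series have nonnegative coefficients. Hence, for $\operatorname{Im}\tau\ge\frac12$,
$$
|F(\tau)|\le 2^k(C^n+3)\,e^{-2\pi(\operatorname{Im}\tau-1/2)} .
$$
Since $y^{k/2}e^{-2\pi y}\le k^{k/2}$, it follows for large $n$ that $(\operatorname{Im}\tau)^{k/2}|F(\tau)|\le n^n$ on the standard fundamental domain. By modular invariance, the same bound holds on the whole upper half-plane.

Integration along $\operatorname{Im}\tau=1/l$ gives $|a_l|\le e^{2\pi}n^nl^{k/2}$. For $l\ge e^{hn}$ and large $n$, we get
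$$
\frac{|a_l|}{c_kl^{k-1}}\le e^{2\pi}n^{2n}e^{-hn(k/2-1)}\le1 .
$$
Since $\sigma_{k-1}(l)\le2l^{k-1}$, the lemma follows. $\square$

We next recall Kneser's neighbours [8]. Let $K$ be an even unimodular lattice of dimension $n=2k$, let $p$ be an odd prime, and let $\ell$ be an isotropic line in $K/pK$. The line has a generator $v\in K$ with $\|v\|^2\equiv0\pmod{2p^2}$. Put
$$
K_\ell=\{x\in K:\langle x,v\rangle\equiv0\!\!\pmod p\},\qquad \Lambda_\ell=K_\ell+\mathbb Z\,\frac vp .
$$
Then $\Lambda_\ell$ is even and unimodular, and $\Lambda_\ell\cap K=K_\ell$. For $x\in\Lambda_\ell\setminus K$, the vector $px$ lies in $K$ and its class generates $\ell$.

The quadratic space $K/pK$ is split, because its determinant is $1$ and $k$ is even. The number of its isotropic lines is therefore
$$
\frac{p^{n-1}-1}{p-1}+p^{k-1}\ \ge\ p^{n-2}.
$$
The number of these lines orthogonal to a given nonzero class is $\frac{p^{n-2}-1}{p-1}$ if the class is anisotropic, and $\frac{p^{n-2}-1}{p-1}+p^{k-1}$ if it is isotropic. For a uniformly random $\ell$, this gives
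$$
\mathbb P(x\in K_\ell)\le \frac1p+p^{1-k}\qquad(x\in K\setminus pK). \tag{5}
$$

The next lemma is the main step. It says that passing to a typical neighbour divides the theta series by $p$, up to an additive error which is only polynomial in $n$.

**Lemma 6.** *Fix $C,h>0$ and $Y>1$. Let $K$ be as in Lemma 5, let $p\ge e^{hn}$ be a prime, and let $n$ be sufficiently large. Then $\theta_{\Lambda_\ell}(y)\ge\theta_K(y)/p$ for all $\ell$ and all $y>0$. For a uniformly random $\ell$,*
$$
\mathbb E\max_{1\le y\le Y}\Bigl(\theta_{\Lambda_\ell}(y)-\frac{\theta_K(y)}p\Bigr)\le4Yn+6
\qquad\text{and}\qquad
\mathbb E\,\theta_{\Lambda_\ell\setminus K}(2)=O(2^{-n/2}).
$$

*Proof.* Write $\theta_{\Lambda_\ell}=\theta_K/p+A+B$, where $B=\theta_{\Lambda_\ell\setminus K}$ and
$$
A(y)=\theta_{K_\ell}(y)-\frac{\theta_K(y)}p=\frac1p\sum_{j=1}^{p-1}\sum_{x\in K}e^{-\pi y\|x\|^2}e^{2\pi ij\langle x,v\rangle/p}.
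$$
By (3), the function $A$ is positive and $y^kA(y)$ is increasing. In particular, the first assertion holds.

For $y\ge1$ and large $n$, inequality (5) gives
$$
\mathbb EA(y)\le\theta_{pK}(y)+p^{1-k}\theta_K(y)\le1+\bigl(e^{-\pi(p^2-1)}+p^{1-k}\bigr)C^n\le2 .
$$
If $1\le y\le y'\le y+1/n$, then $A(y)\le(1+1/n)^kA(y')\le2A(y')$. Hence
$$
\mathbb E\max_{1\le y\le Y}A(y)\le2n\int_1^{Y+1}\mathbb EA(y')\,dy'\le4Yn .
$$

A vector $x\in\Lambda_\ell\setminus K$ of norm $2j$ gives the vector $px\in K$ of norm $2p^2j$, and this vector determines $\ell$. By Lemma 5,
$$
\mathbb EB(y)\le p^{2-n}\sum_{j\ge1}r_K(2p^2j)e^{-2\pi jy}\le3c_k\sum_{j\ge1}j^{k-1}e^{-2\pi jy}\le3\bigl(E_k(yi)-1\bigr).
$$
By (4), we get $\mathbb EB(1)\le6$ and $\mathbb EB(2)=O(2^{-k})$. Since $B$ is decreasing, the proof is complete. $\square$

Averaging over neighbours is a familiar idea. In a fixed dimension, they become equidistributed in the genus as $p\to\infty$; see Chenevier [4]. Here $p$ will be large enough to remove the short vectors of $K$, but so small that $\theta_K/p$ remains the main term.

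## 3. Proof of the main theorem

It helps to look at $M=\mathbb Z$ first. The lattice $K$ of Lemma 4 is then $D_n^+$, and
$$
\Xi_K(y)=\frac{2}{1+(\vartheta_2/\vartheta_3)^n+(\vartheta_4/\vartheta_3)^n}.
$$
This function is already flat, but the minimum of $D_n^+$ is only $2$. The task is to raise the minimum without changing the shape of the function.

*Proof of Theorem 1.* By (1), we can fix $t\ge1$ and $h$ with
$$
\log\theta(t)+\pi ct<h<\log\theta(Y).
$$
Choose a prime $p$ with $e^{hn}\le p\le2e^{hn}$, and let $K$ be given by Lemma 4. For $y\ge1$ we have $\theta_K(y)\le2\theta_M(1)\theta(y)^n$, so Lemma 6 applies. Let $\Lambda=\Lambda_\ell$ for a uniformly random $\ell$.

We first count the nonzero vectors of $\Lambda$ with norm less than $cn$. For large $n$, none of them lies in $pK$. By (5), the expected number of those in $K_\ell$ is at most
$$
\frac2p\,e^{\pi tcn}\theta_K(t)\le4\theta_M(1)\,e^{n(\log\theta(t)+\pi ct-h)}\longrightarrow0 .
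$$
The expected number of those outside $K$ is at most
$$
e^{2\pi cn}\,\mathbb E\,\theta_{\Lambda\setminus K}(2)=O\bigl(e^{2\pi cn}2^{-n/2}\bigr).
$$
This also tends to $0$, because (1) implies $\pi c<\log\theta(1)<0.083$. Thus the minimum of $\Lambda$ is at least $cn$ with probability tending to $1$.

By Lemma 6 and Markov's inequality, with probability tending to $1$ we also have $\theta_\Lambda\le\theta_K/p+n^2$ on $[1,Y]$. Fix a line $\ell$ with both properties.

For all $y>0$,
$$
\theta_\Lambda(y)\ge\frac{\theta_K(y)}p\ge\frac{\theta_M(y)\theta(y)^N}{2p},
$$
which is the upper bound for $\Xi_\Lambda$. For $1\le y\le Y$,
$$
\theta_\Lambda(y)\le\frac{\theta_M(y)\theta(y)^N}{2p}\Bigl(1+\varepsilon(y)+\frac{2pn^2}{\theta(Y)^N}\Bigr).
$$
The term $\varepsilon(y)$ is exponentially small, since $\vartheta_2/\vartheta_3$ and $\vartheta_4/\vartheta_3$ stay away from $1$ on $[1,Y]$. The last term is exponentially small, since $h<\log\theta(Y)$. This proves the lower bound on $[1,Y]$, and (2) extends it to $[1/Y,1]$.

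It remains to check the claims about (1). For a given $Y$, take any $t>Y$ and then a small $c$. For the two numerical cases, take $e^{-\pi t}=c/2$:

| $c$ | $Y$ | $\log\theta(t)+\pi ct$ | $\log\theta(Y)$ |
|---|---|---|---|
| $1/100$ | $1.08$ | $<0.0630$ | $>0.0650$ |
| $1/73$ | $1.003$ | $<0.0819$ | $>0.0821$ |

$\square$

*Proof of Corollary 2.* Part (a) is the case $M=\mathbb Z$, for which $\Xi_M=1$.

For (b), suppose that $\Xi_M(y_0)>\Xi_M(1)$ for some unimodular lattice $M$. By (2), we may assume that $y_0>1$. Apply Theorem 1 with $Y=y_0$ and a small $c$. For large $n$, we obtain an even unimodular lattice with minimum at least $cn\ge f(n)$ and
$$
\Xi_\Lambda(y_0)\ge(1-e^{-\delta n})\,2p\,\Xi_M(y_0)>2p\,\Xi_M(1)\ge\Xi_\Lambda(1).
$$
This contradicts the assumption.

For (c), suppose that $y=1$ is not a local maximum of $\Xi_M$. Then $y_0$ can be chosen in $(1,1.003]$, and the same argument works with $c=1/73$. $\square$

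The error in part (a) cannot be smaller than exponential. As in [6], put $z=\vartheta_2^4\vartheta_4^4/\vartheta_3^8$. Then $1/\Xi_\Lambda$ is a polynomial of degree at most $n/8$ in $z/16$. Its coefficients are integers, and it is nonconstant when $\Lambda$ has no vectors of norm $1$. By Chebyshev's bound for monic polynomials, it varies by at least $4(\lambda/64)^{n/8}$ on any $z$-interval of length $\lambda\le\frac14$.

## 4. Method for lattices with a very large minimum

Let $\Lambda\subset\mathbb R^n$ be an isodual lattice with minimum at least $n/15$. Put $s(x)=2\pi\|x\|^2/n$ for $x\in\mathbb R^n$. Let $X$ be the random vector of $\Lambda$ which takes the value $x$ with probability $e^{-\pi\|x\|^2}/\theta_\Lambda(1)$. Differentiating (2) at $y=1$ gives
$$
\mathbb E\,s(X)=\tfrac12 . \tag{6}
$$

We want to show that $X=0$ with probability bounded away from zero. For a minimum above $(1+\epsilon)n/(4\pi)$, this would follow at once from (6). Since $n/15<n/(4\pi)$, we must first show that the norms in between carry almost no mass.

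The idea is that such mass would force too many lattice points into a small ball. This follows the pattern of the Elias bound in coding theory. The change of variables below is a continuous version of the one used by Regev and Stephens-Davidowitz [12].

Let $Q(r)$ be the largest number of points of $\Lambda$ in a ball $\{x:s(x-\mu)\le r\}$, where the centre $\mu\in\mathbb R^n$ is arbitrary.

**Lemma 7.** *For large $n$, we have $Q(0.2404)\le e^{0.028n}$ and $Q(0.2509)\le e^{0.042n}$.*

*Proof.* Lift the points of the ball vertically to a hemisphere of the same radius in $\mathbb R^{n+1}$. Distances do not decrease, so we obtain a spherical code with angle at least $\varphi$, where $\cos\varphi=1-\pi/(15r)$.

By the theorem of Kabatiansky and Levenshtein [7], for fixed $0<\varphi<\pi/2$ such a code has at most $e^{(R+o(1))n}$ points, where
$$
R=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,\qquad\kappa=\frac{1-\sin\varphi}{2\sin\varphi}.
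$$
For $r=0.2404$, we get $\kappa<0.0042$ and $R<0.0273$. For $r=0.2509$, we get $\kappa<0.00698$ and $R<0.0417$. $\square$

**Lemma 8.** *There is an absolute constant $\delta>0$ such that $\mathbb P\bigl(0<s(X)\le0.501\bigr)\le e^{-\delta n}$ for large $n$.*

*Proof.* For an integer $j$, let $S=\{x\in\Lambda:j\le\|x\|^2<j+1\}$ and $\sigma=2\pi j/n$. Since $2\pi/15>0.4188$, only the $O(n)$ shells with $0.418\le\sigma\le0.501$ need to be considered. We bound $\mathbb P(X\in S)$ for each of them.

Let $G$ be independent of $X$, with density $e^{-\pi\|x\|^2}$ on $\mathbb R^n$. Then $ns(G)$ has the chi-squared distribution with $n$ degrees of freedom. Put
$$
a=\frac{G+X}2,\qquad b=\frac{G-X}2,\qquad\alpha=\frac{1+\sigma}4,\qquad\eta=10^{-4},
$$
and let $T=\{u\in\mathbb R^n:|s(u)-\alpha|\le\eta\}$. Given $X=x\in S$, both $s(a)$ and $s(b)$ have mean $\alpha+O(1/n)$ and variance $O(1/n)$. Hence, for large $n$,
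$$
\mathbb P(X\in S)\le2\,\mathbb P(a,b\in T).
$$

Let $\rho(u)=e^{-2\pi\|u\|^2}=e^{-ns(u)}$. We have $a-b\in\Lambda$ and $\|G\|^2+\|X\|^2=2\|a\|^2+2\|b\|^2$. Therefore, for every measurable $F\ge0$,
$$
\mathbb E\,F(a,b)=\frac{2^n}{\theta_\Lambda(1)}\int_{\mathbb R^n/\Lambda}\ \sum_{u,u'\in\xi+\Lambda}\rho(u)\rho(u')F(u,u')\,d\xi .
$$
In particular,
$$
\mathbb P(a,b\in T)=\frac{2^n}{\theta_\Lambda(1)}\int_{\mathbb R^n/\Lambda}W(\xi)^2\,d\xi,\qquad W(\xi)=\sum_{u\in(\xi+\Lambda)\cap T}\rho(u). \tag{7}
$$
Conditionally on $a,b\in T$ and on their common class $\xi$, the vectors $a$ and $b$ are independent. Each has the distribution $\rho/W(\xi)$ on $(\xi+\Lambda)\cap T$.

Call $\xi$ bad if the conditional probability of $s(a+b)<1-\eta$ exceeds $\eta$. Since $a+b=G$, the Chernoff bound shows that the bad classes contribute at most
$$
\eta^{-1}\,\mathbb P\bigl(s(G)<1-\eta\bigr)\le\eta^{-1}e^{-\eta^2n/4}
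$$
to (7).

Now fix a class $\xi$ which is not bad and has $W(\xi)>0$. Write $\mathbb E_\xi$ for the conditional expectation, and put $\mu=\mathbb E_\xi a=\mathbb E_\xi b$. By independence,
$$
2s(\mu)=\mathbb E_\xi\bigl(s(a+b)-s(a)-s(b)\bigr)\ge(1-\eta)^2-2(\alpha+\eta)\ge1-2\alpha-4\eta .
$$
It follows that
$$
\mathbb E_\xi\,s(a-\mu)=\mathbb E_\xi\,s(a)-s(\mu)\le2\alpha-\tfrac12+3\eta=\frac\sigma2+3\eta .
$$
Put $r=\sigma/2+4\eta$. By Markov's inequality, $s(a-\mu)\le r$ with conditional probability at least $\eta/r\ge\eta$. Thus
$$
W(\xi)\le\eta^{-1}Q(r)\,e^{-n(\alpha-\eta)} .
$$

The ball $\{u:s(u)\le\alpha+\eta\}$ has volume at most $(e(\alpha+\eta))^{n/2}$, and so
$$
\int_{\mathbb R^n/\Lambda}W(\xi)\,d\xi=\int_T\rho(u)\,du\le e^{-n(\alpha-\eta)}\bigl(e(\alpha+\eta)\bigr)^{n/2}.
$$
We multiply the last two estimates and use $\theta_\Lambda(1)\ge1$. The classes which are not bad then contribute to (7) at most
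$$
\eta^{-1}\,Q\Bigl(\frac\sigma2+4\eta\Bigr)\,e^{-n(g(\sigma)-4\eta)},\qquad\text{where}\quad g(\sigma)=\frac{\sigma-\log(1+\sigma)}2 . \tag{8}
$$

The function $g$ is increasing, with $g(0.418)>0.0343$ and $g(0.48)>0.0439$. We apply the first bound of Lemma 7 when $\sigma\le0.48$, and the second when $\sigma>0.48$. In both cases (8) is at most $\eta^{-1}e^{-0.001n}$. $\square$

*Proof of Theorem 3.* By (6), we have $\mathbb P(s(X)>0.501)\le500/501$. For large $n$, Lemma 8 then gives
$$
\frac1{\theta_\Lambda(1)}=\mathbb P(X=0)\ge\frac1{600}.
$$

By (2), the first assertion follows once we show that $\theta_\Lambda(y)/\theta_\Lambda(1)>(\theta(y)/\theta(1))^n$ for $y>1$. Write $y=1+4t/n$ with $t>0$, and put $Z=t(1-2s(X))$. Then $\mathbb EZ=0$, and $Z=t$ when $X=0$. Since $e^Z-1-Z\ge0$,
$$
\frac{\theta_\Lambda(y)}{\theta_\Lambda(1)}=e^{-t}\,\mathbb Ee^{Z}\ge e^{-t}\Bigl(1+\frac{e^t-1-t}{600}\Bigr).
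$$
The function $\log\theta$ has derivative $-\frac14$ at $1$ and a bounded second derivative on $[1,\infty)$. Hence, with an absolute constant $C>0$,
$$
\bigl(\theta(y)/\theta(1)\bigr)^n\le e^{-t}e^{Ct^2/n}.
$$
For large $n$, we compare the two sides in three ranges.

- If $0<t\le\sqrt n$, then $e^{Ct^2/n}\le1+e^Ct^2/n<1+t^2/1200\le1+(e^t-1-t)/600$.
- If $\sqrt n\le t\le n/(2C)$, then $e^{Ct^2/n}\le e^{t/2}<1+(e^t-1-t)/600$.
- If $t\ge n/(2C)$, then $y\ge1+2/C$, and so $(\theta(y)/\theta(1))^n<1/600\le\theta_\Lambda(y)/\theta_\Lambda(1)$.

This proves the first assertion.

For the second, let $\omega_n$ be the measure on $\mathbb R$ which places the mass $e^{-\pi\|x\|^2}$ at $s(x)$ for each $x\in\Lambda$. Its Laplace transform is
$$
\int e^{-ts}\,d\omega_n(s)=\theta_\Lambda(1+2t/n).
$$
By (2) and the bound $\theta_\Lambda(1)\le600$, this stays bounded for each fixed real $t$. Every subsequence therefore has a further subsequence which converges weakly to a measure $\omega$, with locally uniform convergence of the Laplace transforms.

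In the limit, (2) becomes $\int e^{-ts}d\omega=\int e^{-t(1-s)}d\omega$, so $\omega$ is invariant under $s\mapsto1-s$. By Lemma 8, its restriction to $(-\infty,0.501)$ is the unit mass at $0$. Hence $\omega$ consists of unit masses at $0$ and $1$, and
$$
\theta_\Lambda(1+w/n)\longrightarrow1+e^{-w/2}.
$$
Since $(\theta(1+w/n)/\theta(1))^n\to e^{-w/4}$, both limits in the theorem follow. $\square$

The same argument gives a conditional statement for lattices that meet the Conway–Thompson bound. Suppose only that the minimum is at least $n/(2\pi e)$. Then the relevant shells have $\sigma\ge0.367$, and the angle in Lemma 7 is given by $\cos\varphi=1-1/(2er)$. Split the range of $\sigma$ at $0.45$, and compare (8) with the exponent $-\log\sin\varphi$ of the Chabauty–Shannon–Wyner lower bound for spherical codes:

| range of $\sigma$ | $r$ | $-\log\sin\varphi$ | $g(\sigma)-4\eta$ |
|---|---|---|---|
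| $[0.367,\,0.45]$ | $0.2254$ | $<0.018$ | $>0.026$ |
| $[0.45,\,0.501]$ | $0.2509$ | $<0.037$ | $>0.038$ |

If the conjecture failed for such lattices in infinitely many dimensions, then (8) could not be exponentially small for all the shells. At one of these two angles, there would then be spherical codes in infinitely many dimensions exceeding the Chabauty–Shannon–Wyner bound by an exponential factor.
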